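# ON SEQUENTIAL CONTROL WITH FINITELY MANY SWITCHES

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** A system with the $n=L+1$ states $0,\dots,L$ is inspected at times $t=0,1,\dots$, and each inspection is followed by one of the decisions $d_1,\dots,d_K$. Write $Y_t$ for the state and $\Delta_t$ for the decision. If $Y_t=j$ and $\Delta_t=d_k$, the next state is $l$ with probability $q_{jl}(k)$, whatever has happened earlier.

We keep the notation of Derman [2]. The class of all rules, randomized and history-dependent, is $C$. Those which use one decision matrix $D=(D_{jk})$ at all times form $C'$, and those of $C'$ whose entries are 0 or 1 form $C''$. For a rule $R$, the vector $\Phi_T^R(i)$ has the components

$$(T+1)^{-1}\sum_{t=0}^T P(Y_t=j,\ \Delta_t=d_k\mid Y_0=i),$$

and $\Phi^R(i)$ is its limit when there is one. The limit points obtainable from $C$, $C'$ and $C''$ make up the sets $H(i)$, $H'(i)$ and $H''(i)$.

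Derman proved that $H(i)$ lies in the convex hull of $H''(i)$; since one may randomize at the start, the two sets are equal. He also proved that $H(i)=H'(i)$ when every rule of $C''$ gives an irreducible chain. He asked whether irreducibility could be weakened, and showed by an example that it is not enough for $i$ to be reachable with probability one from every state. The rule which defeats $C'$ in his example alters its decision matrix at every step. We shall determine how many alterations a finite system can require, and how late they may have to come.

A *Markov rule* is a sequence of decision matrices $D(0),D(1),\dots$. It *switches* at time $t$ if $D(t)\ne D(t-1)$. Let $H_{r,T}(i)$ be the set of vectors $\Phi^R(i)$ given by Markov rules with at most $r$ switches, none later than $T$. For $z\in H(i)$ put

$$T_r(z)=\inf\{T: z\in H_{r,T}(i)\},$$

and let $\rho_{r,T}(i)$ be the greatest distance from a point of $H(i)$ to $H_{r,T}(i)$. Distances are measured in the norm $\|x\|=\sum|x_{jk}|$.

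Every $z\in H(i)$ satisfies $z_l=\sum_{j,k}z_{jk}q_{jl}(k)$, where $z_j=\sum_k z_{jk}$. Under the decision probabilities $D^z_{jk}=z_{jk}/z_j$, the set $U=\{j:z_j>0\}$ therefore splits into closed irreducible sets $E_1,\dots,E_m$. We call these the *classes* of $z$, and $\alpha_a=\sum_{j\in E_a}z_j$ their *weights*.

Finally, let $\tau$ be the least positive integer bounding every finite mean entrance time, from any state into any set of states, under any rule of $C''$. Put

$$c=4n^5\tau^2 .$$

This constant depends only on the system. No assumption is made on the chain structure.

**THEOREM 1.** *Let $z\in H(i)$ have $m$ classes and least weight $\epsilon$, and let $r\ge1$ and $N\ge c$ be integers.*

(a) *There is a Markov rule $R$, switching only at times among $N,2N,\dots,rN$, such that $\|\Phi^R(i)-z\|\le 2(c/N)^r$, and such that $\Phi^R(i)=z$ if $(c/N)^r\le\epsilon$.*

(b) *If $r\ge m-1$, the same holds with $4^{-\lfloor N/c\rfloor}$ in place of $(c/N)^r$.*

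In particular, **every point of $H(i)$ is attained exactly by following one stationary rule up to a fixed time and a second one afterwards.** More precisely,

$$T_r(z)\le r\lceil c\,\epsilon^{-1/r}\rceil\quad(r\ge1),\qquad T_r(z)\le (m-1)c\lceil\log_4(1/\epsilon)\rceil\quad(r\ge m-1\ge1).$$

Markov rules are known to attain all of $H(i)$ (Derman and Strauch [3], Hordijk and Kallenberg [5]), but those constructions place no bound on the number of switches. The closest earlier result is that of Krass and Vrieze [7], who use two stationary rules and pass from the first to the second at a *random* time. Brázdil, Brožek, Chatterjee, Forejt and Kučera [1] likewise use two memory states updated at random. In both cases the controller must remember whether the change has occurred. Theorem 1 gives a rule that is both Markov and composed of two stationary rules.

Our proof tunes holding probabilities by a fixed point argument. That idea is borrowed from Ekström, Hobson, Janson and Tysk [4] and Noble [8], who used topological arguments to give a time-homogeneous martingale on the line a prescribed law at a fixed time.

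The second theorem shows that neither the exponent $1/r$, nor the logarithm, nor the threshold $m-1$ can be improved.

**THEOREM 2.** *For each $m\ge2$ there is a system with $m$ states and two decisions, in which each state can be reached with probability one from every other, with the following properties for $i=0$.*

(a) *If $1\le r\le m-2$ and $\epsilon$ is sufficiently small, some $z\in H(0)$ with $m$ classes and least weight $\epsilon$ has $T_r(z)>\epsilon^{-1/r}/(32m^2)$.*

(b) *If $\epsilon\le1/m$, some $z\in H(0)$ with $m$ classes and least weight $\epsilon$ has $T_r(z)\ge\log(1/\epsilon)/\log m$ for every $r$.*

(c) *If the last state is made absorbing, then for all $T\ge1$ we have $\rho_{r,T}(0)\ge\frac14(32m^2T)^{-r}$ when $1\le r\le m-2$, and $\rho_{r,T}(0)\ge\frac12m^{-T}$ for every $r$.*

For targets with $m\ge2$ classes, the worst behaviour that a fixed system can show as $\epsilon\to0$ is thus the following.

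| Switches allowed | Time of the last switch |
|---|---|
| $r=0$ | the target may be unattainable [2] |
| $1\le r\le m-2$ | of order $\epsilon^{-1/r}$ |
| $r\ge m-1$ | of order $\log(1/\epsilon)$ |

We do not claim that the dependence of $c$ on $n$ and $\tau$ is best possible. Section 3 includes the exact condition for stationary rules to suffice from every initial state. Section 4 shows that every exponent $1/r$ already occurs with deterministic transitions.

**2. Proof of Theorem 1.** Fix $i$ and $z$. We shall describe the movement needed to bring the system into the classes by a flow. One stationary phase of length $N$ will accomplish all but a fraction $O(1/N)$ of that movement, without overshooting anywhere. We begin with two facts about Markov chains.

**LEMMA 1.** *For a time-homogeneous Markov chain on $n$ states, any initial law, any set $B$, and $N\ge n$,*

$$P(Y_N\in B)\le \frac{2n^3}{N}\sum_{t<N}P(Y_t\in B).$$

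PROOF. Put $p_t=P(Y_t\in B)$ and take an integer $\ell$ with $1\le\ell\le N/n$. The chain occupies the same state at two of the times $N,N-\ell,\dots,N-n\ell$. For $s<s'\le N$,

$$P(Y_s=Y_{s'},\,Y_N\in B)=\sum_jP(Y_s=j)\,p_{jj}^{(s'-s)}\,p_{jB}^{(N-s')}\le p_{N-(s'-s)}.$$

Hence $p_N\le\sum_{w=1}^n(n+1-w)p_{N-w\ell}$. Summing over $\ell$ gives $\lfloor N/n\rfloor p_N\le n^2\sum_{t<N}p_t$, and $\lfloor N/n\rfloor\ge N/(2n)$. ∎

Let $E$ be a class and $b\in E$. At each other state $j$ of $E$ choose a decision with $z_{jk}>0$ which may bring the system one step nearer to $b$ in the transition graph of $D^z$. At $b$ choose any decision with $z_{bk}>0$. This gives a rule $R_b\in C''$ under which $E$ is closed and $b$ is reached from each state of $E$ in mean time at most $\tau$.

**LEMMA 2.** *There are decision probabilities $\sigma_{jk}$, $j\in U$, under which each class is closed and the mean entrance time from one state of a class to another is at most $n^2\tau-1$.*

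PROOF. Let the class $E$ have $e$ states. The case $e=1$ is trivial, so let $e\ge2$. For each ordered pair $(b',b)$ of distinct states of $E$, run $R_b$ from $b'$ until $b$ is reached. Let $x_{jk}$ be the expected number of uses of $d_k$ at $j$, summed over all these runs. Then $\|x\|\le e(e-1)\tau$.

Put $x_j=\sum_kx_{jk}$ and $\sigma_{jk}=x_{jk}/x_j$, and let $p_{jl}$ be the resulting transition probabilities. As many runs begin at each state as end there, so $(x_j)$ is a stationary measure. If $A$ is a non-empty proper subset of $E$, every run from $A$ to its complement must leave $A$. Thus

$$(2.1)\qquad\sum_{l\notin A,\,j\in A}x_lp_{lj}=\sum_{j\in A,\,l\notin A}x_jp_{jl}\ge|A|(e-|A|)\ge e-1 .$$

In particular the chain on $E$ is irreducible.

Let $\eta_j$ be the mean entrance time from $j$ to a fixed state $b$, with $\eta_b=0$. Let $\eta'<\eta''$ be consecutive values of $\eta$, and put $A=\{j:\eta_j\ge\eta''\}$. Multiply $1=\eta_j-\sum_lp_{jl}\eta_l$ by $x_j$ and sum over $A$. By stationarity and (2.1),

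$$\sum_{j\in A}x_j=\sum_{l\notin A,\,j\in A}x_lp_{lj}\eta_j-\sum_{j\in A,\,l\notin A}x_jp_{jl}\eta_l\ge(e-1)(\eta''-\eta').$$

There are at most $e-1$ such gaps, so $\max_j\eta_j\le\|x\|\le n^2\tau-1$. ∎

Divide the states into *nodes*. Each class is a node, and each state outside $U$ is by itself an *outer* node. Put $\alpha(E_a)=\alpha_a$, put $\alpha(v)=0$ for outer $v$, and write $q_{jv}(k)=\sum_{l\in v}q_{jl}(k)$.

A *flow* is an array $y=(y_{jk})\ge0$. With $y_j=\sum_ky_{jk}$, its net outflow from the node $v$ is

$$\partial y(v)=\sum_{j\in v}y_j-\sum_{j,k}y_{jk}q_{jv}(k).$$

These numbers sum to zero. We use the following terms.

- The flow $y$ *carries* a law $\mu$ on the states if $\partial y(v)=\mu(v)-\alpha(v)$ for all $v$.
- It is *reduced* if no non-zero flow $w$ with support in that of $y$ has $\partial w=0$.
- A node is *active* for $y$ if it contains a state with $y_j>0$.

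Let $\beta(\mu,y)$ be the total mass which $\mu$ gives to the active nodes.

**LEMMA 3.** (a) *Some reduced flow carries the unit mass at $i$.*

(b) *If $y$ is reduced, there is a function $h$ on the nodes, with $0\le h\le\tau$ and $h=0$ on inactive nodes, such that*

$$(2.2)\qquad h(v)\ge1+\sum_{v'}q_{jv'}(k)h(v')\quad\text{whenever } j\in v,\ y_{jk}>0 .$$

(c) *If $y$ is reduced and carries $\mu$, then $\|y\|\le\tau\beta(\mu,y)$. Inactive outer nodes have neither mass nor inflow. From each active node some inactive class can be reached with positive probability, so at most $m-1$ classes are active.*

PROOF. (a) The construction is the usual one (compare [5]). Let $R\in C''$ have transition matrix $P$ and limiting average law $\pi$ from $i$. There is a row vector $x\ge0$ with $x(I-P)=\delta_i-\pi$. Indeed, on transient states take the expected numbers of visits. On each recurrent class the equation that remains has a right side summing to zero, and is therefore solvable. Adding a multiple of the stationary vector makes the solution non-negative.

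Place $x_j$ on the decision which $R$ makes at $j$. Since $z$ is a convex combination of points of $H''(i)$, the same combination of these flows carries $\delta_i$. A flow of least norm among those carrying $\delta_i$ is reduced.

(b) Select in each active node one pair $(j,k)$ with $y_{jk}>0$. The selection defines a chain on the nodes, which we stop at inactive nodes. It stops with probability one. Otherwise a stationary law on active nodes, placed on the selected pairs, would be a non-zero flow with zero net outflow.

The mean number of steps is at most $\tau$. To see this, take a rule of $C''$ which makes the selected decisions, and which elsewhere in an active class follows $R_j$, where $j$ is the selected state of that class. Its successive uses of selected decisions reproduce the chain on the nodes. Its mean entrance time into the inactive nodes is therefore finite, and is at least the mean number of steps of that chain.

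Let $h(v)$ be the mean number of steps from $v$, for a selection maximizing $\sum_vh(v)$. If (2.2) failed at some pair, selecting that pair instead would increase the sum, by policy improvement [6].

(c) Multiplying (2.2) by $y_{jk}$ and summing gives

$$\|y\|\le\sum_vh(v)\,\partial y(v)\le\tau\beta(\mu,y).$$

At an inactive outer node, $\partial y(v)$ equals both $\mu(v)$ and minus the inflow, so both vanish. The chain in (b), started at an active node, stops at a node with positive inflow, and that node must be a class. ∎

Suppose now that $y$ is reduced and carries $\mu$. A *door* is a state $j\in U$ with $y_j>0$. To *move* at $j$ is to choose $d_k$ with probability $y_{jk}/y_j$. To *hold* at $j\in U$ is to choose $d_k$ with probability $\sigma_{jk}$. Holding never changes the node.

Given a number $\lambda_j\in[0,1]$ for each door, define a decision matrix $D^\lambda$ as follows. At a door $j$, move with probability $\lambda_j$ and otherwise hold. At the other states of $U$, hold. At active outer states, move. The remaining rows are arbitrary, since by Lemma 3(c) those states are never visited from $\mu$.

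Start with the law $\mu$ and use $D^\lambda$ for $N$ steps. Let $\mu'$ be the law of $Y_N$, let $u_j$ be the expected number of moves made at $j$, and put $u_{jk}=u_jy_{jk}/y_j$ (zero if $y_j=0$). Then

$$(2.3)\qquad \partial u(v)=\mu(v)-\mu'(v).$$

**LEMMA 4.** *If $u_j\le y_j$ at every door, then $y-u$ is a reduced flow carrying $\mu'$.*

PROOF. By (2.3) we need only show that $w=(u-y)^+$ is zero. It vanishes on $U$, so $\partial w\le0$ at each class. At an outer state $j$ we have $\partial(u-y)(j)=-\mu'(j)\le0$, whence

$$u_j-y_j\le\sum_{l,k}(u_{lk}-y_{lk})q_{lj}(k)\le\sum_{l,k}w_{lk}q_{lj}(k).$$

Since $u$ is proportional to $y$ at each state, $w_j=(u_j-y_j)^+$. So $\partial w\le0$ at outer nodes too. The net outflows sum to zero, so $\partial w=0$, and $w=0$ because $y$ is reduced. ∎

**LEMMA 5.** *If $N\ge c$, then $\lambda$ can be chosen so that $y'=y-u$ is a reduced flow carrying $\mu'$ and*

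$$(2.4)\qquad\beta(\mu',y')\le(c/N)\,\beta(\mu,y).$$

*For this choice, if every class active for $y$ is still active for $y'$, then also*

$$(2.5)\qquad\beta(\mu',y')\le4^{-\lfloor N/c\rfloor}.$$

PROOF. Each $u_j$ is a polynomial in $\lambda$. By Brouwer's theorem the map of the cube into itself given by

$$\lambda_j\mapsto\min\{1,\max\{0,\lambda_j+y_j-u_j(\lambda)\}\}$$

has a fixed point, and we use that point. No $\lambda_j$ is zero there, since $\lambda_j=0$ would give $u_j=0<y_j$. Hence at every door $u_j\le y_j$, with equality unless $\lambda_j=1$. Lemma 4 applies.

Let $B$ be the union of the outer nodes active for $y$ and the classes containing a door with $\lambda_j=1$. Every node active for $y'$ lies in $B$, so $\beta(\mu',y')\le\mu'(B)$.

Cut the time spent in $B$ into stretches. Each begins at time 0 or just after a move, and runs up to and including the next move. By Lemma 2, the conditional mean length of a stretch, given the past at its beginning, is at most $n^2\tau$. A stretch begun before time $N$ either ends with a move before $N$ or leaves $Y_N$ in $B$. Therefore

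$$\sum_{t<N}P(Y_t\in B)\le n^2\tau\,(\|u\|+\mu'(B)).$$

Lemma 1 now gives $\mu'(B)\le 2n^5\tau N^{-1}(\|u\|+\mu'(B))$. The coefficient is at most $\frac12$, and $\|u\|\le\|y\|\le\tau\beta(\mu,y)$. This proves (2.4).

If no class ceases to be active, then $B$ is the union of all the nodes active for $y$, and once left it is not entered again. By (2.2) each move lowers $h$ by at least one in expectation, while holding leaves $h$ unchanged. From any state of $B$ the mean number of moves is thus at most $\tau$, and the mean time to leave $B$ is at most $n^2\tau^2\le c/4$. Markov's inequality, applied to successive blocks of $c$ steps, gives (2.5). ∎

The last lemma shows that a sufficiently small remainder causes no error at all.

**LEMMA 6.** *Let $y$ be reduced and carry $\mu$, and put $\beta=\beta(\mu,y)$. Start from $\mu$, use $D^z$ on $U$, and move at active outer states. The limiting frequency vector $z'$ of this stationary rule satisfies $\|z'-z\|\le2\beta$. It equals $z$ if $\beta\le\epsilon$ or if no class is active.*

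PROOF. Lemma 4 used no property of holding except that it preserves the node. It therefore applies for every $N$, with $\lambda=0$ and with $D^z$ in place of $\sigma$. Hence the flow $u$ of all moves ever made satisfies $u\le y$, and the system enters $U$ with probability one.

If it enters $E_a$ with probability $\alpha_a'$, then $z'$ equals $(\alpha_a'/\alpha_a)z$ on $E_a$, and

$$\partial(y-u)(E_a)=\alpha_a'-\alpha_a .$$

Let $A=\{a:\alpha'_a>\alpha_a\}$. The display shows that $E_a$ is active for each $a\in A$. A path ending in one of these classes starts in that class or at an active outer state, so $\sum_{a\in A}\alpha_a'\le\beta$. Thus

$$\|z'-z\|=2\sum_{a\in A}(\alpha'_a-\alpha_a)\le2\beta .$$

If $A$ is not empty, then some class is active and $\beta>\epsilon$. ∎

To prove Theorem 1, start with the flow of Lemma 3(a), for which $\beta\le1$. Apply Lemma 5 in $r$ successive phases of length $N$, each time to the current law and the remaining flow. From time $rN$ on, use the matrix of Lemma 6. At that time $\beta\le(c/N)^r$, which proves (a).

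For (b), note that $\beta$ never increases. If in some phase no class ceases to be active, then (2.5) bounds the final value of $\beta$. Otherwise each phase removes an active class. There were at most $m-1\le r$ of them at the start, so none is left. In either case Lemma 6 completes the proof. ∎

**3. Corollaries of Theorem 1.** The first corollary removes the irreducibility assumption from Corollary 3 of [2], at the price of one switch, and admits side conditions.

**COROLLARY 1.** *Let $g$ be continuous and let $F$ be a closed set meeting $H(i)$. Among the rules for which all limit points of $\Phi_T^R(i)$ lie in $F$, the minimum of $\limsup_{T\to\infty} g(\Phi_T^R(i))$ is attained by a Markov rule with at most one switch. So is the maximum.*

PROOF. The upper limit is a value of $g$ on the compact set $F\cap H(i)$, and each point of that set is attained with at most one switch. ∎

**COROLLARY 2.** *For all $r,T\ge1$ we have $\rho_{r,T}(i)\le2(2cr/T)^r$. If $r\ge L\ge1$, then $\rho_{r,T}(i)\le2\cdot4^{-\lfloor T/(cL)\rfloor}$.*

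PROOF. Use part (a) with $N=\lfloor T/r\rfloor$, and part (b) with $L$ phases of length $N=\lfloor T/L\rfloor$. The bounds are trivial when $N<c$. ∎

By Theorem 2(c), in the worst system with $L+1$ states each of the first $L-1$ switches gains exactly one power of $T$. The $L$th makes the convergence geometric.

We can also say when no switch is needed. Call a set *ergodic* if it is a recurrent class of some rule of $C''$. It is well known that $H(i)=H'(i)$ if no two ergodic sets are disjoint; this is the unichain case (see [5]).

**COROLLARY 3.** *$H(i)=H'(i)$ for every $i$ if and only if no ergodic set can be reached, with positive probability under some rule, from an ergodic set disjoint from it.*

PROOF. Every class of a vector $z\in H(i)$ contains an ergodic set, and its states communicate. Under the stated condition, Lemma 3(c) shows that no class is active for the flow of Lemma 3(a). Lemma 6 then gives $z\in H'(i)$.

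Conversely, let $E$ and $E'$ be disjoint ergodic sets, and take a shortest path of possible transitions from $E$ to $E'$. Let $i\in E$ be its first state. Choose $R\in C''$ having $E$ and $E'$ as recurrent classes and making the decisions of the path at its interior states. At time 0 make the first decision of the path with probability $\frac12$; otherwise, and at all later times, follow $R$.

The resulting vector $z$ has $E$ as a class, with weight in $[\frac12,1)$. A rule of $C'$ with these frequencies would agree with $R$ on $E$, and so could never leave $E$ from $i$. Hence $z\notin H'(i)$. ∎

Checking this condition is NP-hard. If we adjoin a decision leading from every state to a uniformly chosen state, the condition for the enlarged system is the unichain condition for the original one. Tsitsiklis [9] proved that deciding whether the latter fails is NP-complete.

**4. A counter-example with deterministic transitions.** One might expect the powers of $\epsilon$ in Theorem 1 to come from randomness in the transitions. They occur, however, with the "stay or advance" decisions of Derman's example, once enough states are placed in a row.

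Let $r\ge1$ and $L=2^r$. At a state $j<L$, let $d_1$ leave the system at $j$ and let $d_2$ take it to $j+1$. Let $L$ be absorbing, and take $i=0$. Any law on the states, placed on the decision $d_1$, is a point of $H(0)$. For $0<\delta\le1/24$ and $0\le s\le r$ put

$$X_s=\Big\{\tfrac12+\sum_{v=1}^sb_v\delta^v:\ b_v\in\{0,1\}\Big\}.$$

Let $z$ correspond to the law whose distribution function takes the $2^r$ values of $X_r$ at the states $0,\dots,L-1$. Its least weight is $\epsilon=\delta^r$.

**PROPOSITION.** *If $T\ge1$ and $\delta\le1/(24T)$, no point of $H_{r,T}(0)$ is within distance $\epsilon/4$ of $z$. Consequently $T_r(z)>\epsilon^{-1/r}/24$ and $\rho_{r,T}(0)\ge\frac14(24T)^{-r}$.*

The reason is that a short stationary phase can leave a state nearly empty only where the mass was already divided.

**LEMMA 7.** *In this system, let one decision matrix, used for $\ell$ steps, take the law $\mu$ to $\mu'$. Let $F$ and $F'$ be their distribution functions, with $F(-1)=0$. For each state $j$ there is an $l\in\{-1,\dots,L\}$ with*

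$$|F'(j)-F(l)|\le(2\ell+1)\mu'(j).$$

PROOF. Put $\phi_l=P(Y_\ell\le j\mid Y_0=l)$ and $\psi_l=P(Y_\ell=j\mid Y_0=l)$. Two copies of the chain cannot pass each other without meeting, so $\phi_l$ is non-increasing in $l$. We claim that

$$(4.1)\qquad\min(\phi_l,1-\phi_l)\le(2\ell+1)\psi_l .$$

This is clear if $l\ge j$, or if $j$ cannot be reached from $l$. Otherwise the entrance time $S$ into $j$ is a sum of independent geometric variables, so $f(t)=P(S=t)$ is log-concave and is supported on an interval. We have

$$f(\ell)\le\psi_l,\qquad1-\phi_l\le P(S<\ell),\qquad\phi_l=P(S>\ell)+\psi_l .$$

If $P(S<\ell)\le2\ell f(\ell)$, then (4.1) follows. If not, $f(t)>2f(\ell)$ for some $t<\ell$. Log-concavity then gives $f(\ell+v)\le2^{-v/\ell}f(\ell)$ for $v\ge1$. Hence $P(S>\ell)\le2\ell f(\ell)$, and (4.1) follows again.

Let $l^*$ be the last state with $\phi_{l^*}\ge\frac12$, or $-1$ if there is none. Then

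$$|F'(j)-F(l^*)|\le\sum_l\mu(l)\min(\phi_l,1-\phi_l)\le(2\ell+1)\mu'(j).\qquad∎$$

PROOF OF THE PROPOSITION. For a rule with at most $r$ switches, none later than $T$, choose times

$$(4.2)\qquad0=t_0\le t_1\le\dots\le t_r\le T$$

so that its matrix is constant on each interval $[t_{s-1},t_s)$ and from $t_r$ on. Suppose that its frequency vector is within $\epsilon/4$ of $z$. Every state then has positive frequency, so the final matrix never advances.

Let $F_s$ be the distribution function at time $t_s$. We show by downward induction that each point of $X_s$ is within $\delta^s/4$ of a value of $F_s$. For $s=r$ this follows from the supposition.

Let it hold for some $s\ge1$, and let $x\in X_{s-1}$. Both $x$ and $x+\delta^s$ belong to $X_s$. Let $F_s(l)$ and $F_s(j)$ be the values near them. Then $l<j$, and state $j$ has mass at most $\frac32\delta^s$ at time $t_s$. By Lemma 7 some value of $F_{s-1}$ differs from $x$ by at most

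$$\tfrac32(2T+1)\delta^s+\tfrac54\delta^s\le6T\delta^s\le\delta^{s-1}/4 .$$

This completes the induction. But $X_0=\{\frac12\}$, while $F_0$ takes only the values 0 and 1, a contradiction. The last two assertions follow on taking $T=\lfloor1/(24\delta)\rfloor$ and $\delta=1/(24T)$, respectively. ∎

The case $L=2$ also shows that the one-switch rule of Theorem 1 cannot in general be read off from a rational linear program. To attain the weights $(\frac12,\frac14,\frac14)$ the switch must come at some time $T\ge2$. The probability of staying at 0 before it must then be $2^{-1/T}$, which is irrational.

**5. Proof of Theorem 2.** Take the states $0,\dots,m-1$. Decision $d_1$ leaves the system where it is. Decision $d_2$, a *jump*, sends it to a state chosen uniformly from all $m$. In the absorbing version both decisions at $m-1$ leave the system there, and neither counts as a jump.

Let $\alpha$ be a positive law on the states with $\alpha_j\le\alpha_{m-1}$ for all $j$. Let $z$ place $\alpha_j$ on the pair $(j,d_1)$. Then $z$ has $m$ classes, and $z\in H(0)$ in both versions. To see this, put

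$$v_0=1+\alpha_{m-1},\qquad v_j=\alpha_{m-1}\quad(j\ge1).$$

On starting or landing at $j$, stay for ever with probability $\alpha_j/v_j$, and otherwise jump. The expected numbers of these occasions satisfy linear equations whose solution is unique, since each jump ends the motion with probability at least $1/m$. That solution is $(v_j)$, because $m^{-1}\sum_j(v_j-\alpha_j)=\alpha_{m-1}$. So the system comes to rest with law $\alpha$.

Consider a Markov rule with the times (4.2), and let $\mu_t$ be the law of $Y_t$. Its final matrix never jumps in either of two cases:

- The rule attains $z$. Then every state has positive frequency and $d_2$ has frequency zero.
- The system is the absorbing one and every state has positive frequency. Then a state from which the final matrix jumped would be transient.

In both cases the limiting state frequencies are $\alpha'=\mu_{t_r}$.

Every rule has $\mu_t(0)\ge m^{-t}$. Take $\alpha_0=\epsilon\le1/m$ and the other weights equal. A rule attaining $z$ has $\epsilon\ge m^{-T}$, which proves (b). With $\epsilon=\frac12m^{-T}$ in the absorbing version, a vector at distance less than $\epsilon$ from $z$ would have all state frequencies positive and $\alpha_0'<m^{-T}$, which is impossible. This proves the second assertion of (c).

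Now let $1\le r\le m-2$ and $0<\delta\le1/(32m^2)$. Put $\alpha_s=\delta^s$ for $s=1,\dots,r$, and divide the remaining mass equally among the other $m-r\ge2$ states. Then $1/(2m)\le\alpha_0=\alpha_{m-1}\le\frac12$, and the least weight is $\epsilon=\delta^r$.

**LEMMA 8.** *If $T\ge1$ and $\delta\le1/(32m^2T)$, the law $\alpha'=\mu_{t_r}$ cannot satisfy $|\alpha_j'-\alpha_j|\le\alpha_j/4$ for all $j$.*

PROOF. Suppose that it does. Among the jumps made at times in $[t_s,t_r)$, let $O_s(j)$ be the expected number made from $j$. Let $G_s$ be the expected number landing at a given state, which is the same for all states. Then

$$(5.1)\qquad\mu_{t_s}(j)+G_s=\alpha_j'+O_s(j).$$

We prove by downward induction that

$$(5.2)\qquad O_s(j)\le\delta^s/4,\qquad j=0,\dots,s .$$

This is trivial for $s=r$. Assume it for some $s\ge1$. If $t_{s-1}=t_s$ there is nothing to prove. Otherwise let $\gamma$ be the probability that a jump is made at time $t_s-1$ and lands at a given state. Since $\gamma\le\mu_{t_s}(s)$, relations (5.1) and (5.2) at $j=s$ give

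$$\gamma+G_s\le\alpha_s'+O_s(s)\le2\delta^s .$$

Fix $j<s$, and let $p$ be the probability of jumping from $j$ during $[t_{s-1},t_s)$. We have $\alpha_j'\ge3\delta^{s-1}/(8m)$. Using (5.1) again,

$$p\,\mu_{t_s-1}(j)\le m\gamma\le2m\delta^s,$$

$$(1-p)\,\mu_{t_s-1}(j)=\mu_{t_s}(j)-\gamma\ge\alpha_j'-2\delta^s\ge\delta^{s-1}/(4m).$$

Thus $p/(1-p)\le8m^2\delta\le1/(4T)$, and so $(1-p)^{-T}\le e^{1/4}<\frac32$.

Throughout the interval $\mu_{t+1}(j)\ge(1-p)\mu_t(j)$. At each of its times, therefore,

$$p\,\mu_t(j)\le\tfrac32\,p\,\mu_{t_s-1}(j)\le3m\delta^s .$$

It follows that $O_{s-1}(j)\le(\frac14+3mT)\delta^s\le\delta^{s-1}/4$, and (5.2) is proved.

At $s=0$, (5.1) and (5.2) give $\alpha_0'\ge\frac34$. But $\alpha_0'\le\frac54\alpha_0\le\frac58$, a contradiction. ∎

For (a), take $\delta=\epsilon^{1/r}$ and $T=\lfloor1/(32m^2\delta)\rfloor$. By Lemma 8, $z\notin H_{r,T}(0)$, so $T_r(z)>\epsilon^{-1/r}/(32m^2)$.

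For the first assertion of (c), take $\delta=1/(32m^2T)$. A point of $H_{r,T}(0)$ within $\delta^r/4$ of $z$ would have all state frequencies positive, and they would satisfy the inequalities excluded by Lemma 8. This completes the proof of Theorem 2. ∎

## REFERENCES

[1] BRÁZDIL, T., BROŽEK, V., CHATTERJEE, K., FOREJT, V. and KUČERA, A. (2014). Markov decision processes with multiple long-run average objectives. *Log. Methods Comput. Sci.* **10** (1).

[2] DERMAN, C. (1964). On sequential control processes. *Ann. Math. Statist.* **35** 341–349.

[3] DERMAN, C. and STRAUCH, R. E. (1966). A note on memoryless rules for controlling sequential control processes. *Ann. Math. Statist.* **37** 276–278.

[4] EKSTRÖM, E., HOBSON, D., JANSON, S. and TYSK, J. (2013). Can time-homogeneous diffusions produce any distribution? *Probab. Theory Related Fields* **155** 493–520.

[5] HORDIJK, A. and KALLENBERG, L. C. M. (1984). Constrained undiscounted stochastic dynamic programming. *Math. Oper. Res.* **9** 276–289.

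[6] HOWARD, R. A. (1960). *Dynamic Programming and Markov Processes*. Technology Press and Wiley, New York.

[7] KRASS, D. and VRIEZE, O. J. (2002). Achieving target state-action frequencies in multichain average-reward Markov decision processes. *Math. Oper. Res.* **27** 545–566.

[8] NOBLE, J. M. (2013). Time homogeneous diffusions with a given marginal at a deterministic time. *Stochastic Process. Appl.* **123** 675–718.

[9] TSITSIKLIS, J. N. (2007). NP-hardness of checking the unichain condition in average cost MDPs. *Oper. Res. Lett.* **35** 319–323.
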